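# A cross–validation formula for Bayesian linear regression on Gaussian data without replica symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leverage formulas estimate the prediction error of a regression from its fit to the full data. In Bayesian regression they rest on replica symmetry, which can fail when a sparse prior is misspecified. We prove a formula that needs no such assumption. It holds for jointly Gaussian inputs and responses, any fixed inverse temperature, and any prior obeying an exponential moment bound.

From training residuals alone, the formula gives the prediction error of a posterior draw, and of most members of a family of posterior averages, after a vanishing jitter of the responses. If the noise variance is positive and the input covariance is known, it also gives the prediction error of the exact posterior mean on the original data. The estimation errors decay as a power of the sample size, uniformly in the dimension. We also prove that the ordinary leverage formula is consistent when the prior and the noise level are correct, and exhibit a misspecified model in which its averaged-leverage form fails.

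## I. Introduction

Suppose that a data set $D^M=\{(x_\mu,y_\mu)\}_{\mu=1}^M$ consists of independent copies of
$$y=x^\top w^0+\sigma n,\qquad x\sim\mathcal N(0,\Sigma),\quad n\sim\mathcal N(0,1),\tag{1}$$
where $x\in\mathbb R^N$ and $n$ are independent. Given a prior $\pi$ and an inverse temperature $0<\beta<\infty$, the posterior is proportional to $e^{-\beta\,\mathrm{RSS}(w)}\pi(dw)$, where $\mathrm{RSS}(w)=\frac12\sum_\mu(y_\mu-x_\mu^\top w)^2$. Posterior averages are written $\langle\cdot\rangle$. Neither $\pi$ nor $\beta$ has to match (1). One wants to tune them so that the prediction error
$$\epsilon_{\rm g}(w)=\sigma^2+(w-w^0)^\top\Sigma(w-w^0)$$
is small at $w=\langle w\rangle$.

For this purpose, Kabashima, Obuchi and Uemura [1] approximated the leave-one-out cross–validation (CV) error by
$$\epsilon_{\rm ALO}=\frac1M\sum_{\mu=1}^M\frac{(y_\mu-x_\mu^\top\langle w\rangle)^2}{(1-h_\mu)^2},\qquad h_\mu=\beta\,x_\mu^\top\mathrm{Cov}(w)\,x_\mu .\tag{2}$$
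They evaluate the posterior mean and covariance by a mean field approximation. We use the exact ones and drop their factor $1/2$. Replacing each leverage $h_\mu$ by the average $\bar h$ gives the generalized CV form $\epsilon_{\rm GCV}$.

The derivation of (2) treats the removal of one datum as a small perturbation. This is plausible when the posterior consists of a single state, a property called *replica symmetry*. Two questions remain. The first is whether (2) is valid for sparse priors even at the correct hyper-parameters. The second matters more, because tuning necessarily visits incorrect hyper-parameters. There the posterior may split into many states whose weights are reshuffled by a single datum. What replaces (2) in that case?

This paper answers both questions for the model (1). The replacement is formula (5) below, in which one training error and one leverage become a sequence of training errors and a sequence of leverages. Our only condition on the prior is that it is a probability measure, chosen independently of the data, with
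$$\int e^{M\epsilon_{\rm g}(w)/R}\,\pi(dw)\le e^M\tag{3}$$
for a constant $R$. This holds in any dimension if $\epsilon_{\rm g}\le R$ on the support of $\pi$. It also holds for the synthetic model of [1], as shown in Section IV. No product structure or log-concavity is needed.

## II. Related work

Generalized CV for ridge regression goes back to [2], and a mean field leave-one-out estimate for Bayesian learning to [3]. High-dimensional consistency of such formulas is known for convex penalties [4]–[6]. Mismatched posteriors were analyzed rigorously in [7], [8]. For nonconvex penalties, Obuchi and Sakata [9] found that their approximate CV formula becomes unstable in the region of multiple solutions, which they link to replica symmetry breaking. Jittering the responses is an established way to estimate in-sample error [10], [11]. To our knowledge, no closed formula for the out-of-sample error in terms of training residuals has been proved under broken replica symmetry.

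Several of our tools come from spin glass theory. The recursion (4) is Parisi's. Hierarchical external fields were used by Mourrat [12]. Lemma 2 is a quantitative version, conditional on the data, of overlap synchronization [13], which Engler and Ko [14] obtained for such fields without a further perturbation. Its proof uses the convexity argument of [15] and a covariance estimate in the spirit of [16]. Lemma 3 is the algebra of hierarchical matrices [17]. In that language, (5) inverts the relation $S=Q(1+\beta Q)^{-1}$ that the replica method suggests between training and test overlaps. Our contribution is to turn this relation into a statistic of one data set and to prove that it is accurate.

## III. Cross–validation without replica symmetry

### A. Hierarchical jitter

Let $r=r(w)=M^{-1/2}(y_\mu-x_\mu^\top w)_{\mu\le M}$, so that $|r|^2$ is the training error. Fix an integer $K\ge1$ with $K^{12}\le M$ and $16K^5\le\beta M$, and put $\zeta_k=k/K$. Take amplitudes $a_1,\dots,a_K\in[0,2K^2]$ independently of the data. The *standard* amplitudes are independent and uniform on $[K^2,2K^2]$.

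Under a reference law $\mathbf E$, let $z_1,\dots,z_K\sim\mathcal N(0,I_M)$ and $w\sim\pi$ be independent. Step $k<K$ consists of $z_k$, and step $K$ consists of the pair $(z_K,w)$. With $\xi=\sum_ka_kz_k$, define
$$H_K=H=-\beta\,\mathrm{RSS}(w)+\xi\cdot r(w),\qquad H_{k-1}=\frac1{\zeta_k}\ln\mathbf E_{\text{step }k}\,e^{\zeta_kH_k}.\tag{4}$$
A *path* is generated by drawing step $k$ with density $e^{\zeta_k(H_k-H_{k-1})}$ relative to the reference law, for $k=1,\dots,K$.

Given all the $z_k$, the final $w$ is an ordinary posterior draw for the responses $y-\xi/(\beta\sqrt M)$. By Lemma 1 below, the root mean square change per response is $O(K^3/\sqrt M)$.

We write $E$ and $\mathrm{Var}$ for the mean and variance over the path, given the data and the amplitudes. We write $E_k$ when the first $k$ steps are also given, and $\mathbb E$ for the total expectation. The predictors
$$m_k=E_kw,\qquad k=0,\dots,K,$$
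run from the full average $m_0$ to the single draw $m_K=w$. Their residual vectors are $r_k=E_kr$.

### B. The formula

For a sequence $u=(u_0,\dots,u_K)$, put $\Delta u_j=u_j-u_{j-1}$, $\operatorname{avg}_j=K^{-1}\sum_{j=0}^{K-1}$, and
$$\lambda_k(u)=\sum_{j>k}\zeta_j\Delta u_j=u_K-\operatorname{avg}_ju_{j\vee k}.$$
Let $s_k=E|r_k|^2$ be the mean training error of $m_k$, and let $L_k=1-\beta\lambda_k(s)$. Both sequences are nondecreasing. When $L_0>0$, define
$$\boxed{\;q_k=\frac{s_0}{L_0^2}+\sum_{j=1}^k\frac{s_j-s_{j-1}}{L_{j-1}L_j}\;}\tag{5}$$
and otherwise set $q_k=0$. These numbers depend on the data only through the posterior distribution of the training residuals. They use no knowledge of $\Sigma$, $\sigma$ or $w^0$.

**Theorem 1.** *Assume (1) and (3), and use the standard amplitudes. There are constants $c,C>0$, depending only on $\beta$ and $R$, such that $\mathbb P(L_0<c)\le CK^{-1/2}$ and the errors*
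$$\delta_k=\mathbb E\big[(\epsilon_{\rm g}(m_k)-q_k)^2\,;\,L_0\ge c\big]$$
*satisfy $\delta_K\le CK^{-1/2}$ and $\operatorname{avg}_k\delta_k\le CK^{-1/2}$.*

The next theorem concerns the posterior mean of the original data, with no jitter in the target.

**Theorem 2.** *Under the assumptions of Theorem 1, suppose also that $\sigma>0$ and $\epsilon_{\rm g}(0)\le R$. For known $\Sigma$, put*
$$\hat\epsilon=q_K-E[w^\top\Sigma w]+\langle w\rangle^\top\Sigma\langle w\rangle .\tag{6}$$
*Then, with $C$ depending only on $\beta$, $R$ and $\sigma$,*
$$\mathbb E\min\{1,|\hat\epsilon-\epsilon_{\rm g}(\langle w\rangle)|\}\le CK^{-1/4}.$$

One may take $K=\lfloor M^{1/12}\rfloor$ for large $M$. Both theorems concern the error realized on the given data set, and neither excludes any parameter values at phase transitions.

For $K=1$ and $a_1=0$, we have $L_0=1-\bar h$, and $q_0$ reduces to $\epsilon_{\rm GCV}$. In general, $1-L_k$ is the mean leverage of $m_k$ with respect to the jittered responses, by (11) below. The replica symmetric formula for $m_k$ would therefore be $s_k/L_k^2$. When $L_0>0$, monotonicity gives
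$$q_k-\frac{s_k}{L_k^2}\ \ge\ s_0\Big(\frac1{L_0^2}-\frac1{L_k^2}\Big)\ \ge\ 0,$$
and the left side vanishes exactly when $s_k=s_0$. At the correct hyper-parameters, no correction to (2) is needed.

**Theorem 3.** *In (1), let $w^0$ be drawn from $\pi$ and let $\beta=\sigma^{-2}$. Suppose that $\int e^{Mw^\top\Sigma w/R_0}\pi(dw)\le e^M$. Let $M\to\infty$ with $\sigma>0$ and $R_0$ fixed, while $N$, $\Sigma$ and $\pi$ may vary. Then $\epsilon_{\rm ALO}-\epsilon_{\rm g}(\langle w\rangle)$ and $\epsilon_{\rm GCV}-\epsilon_{\rm g}(\langle w\rangle)$ tend to zero in probability.*

The proof of Theorem 1 has two parts. The jitter forces inner products of training residuals to concentrate (Section III-D). Gaussian integration by parts then gives linear equations for the corresponding test quantities, and (5) solves them (Sections III-E and III-F).

### C. Derivatives and moments

Put $v=v(w)=(\sigma,\Sigma^{1/2}(w^0-w))\in\mathbb R^{N+1}$ and $v_k=E_kv$. There is an $M\times(N+1)$ matrix $G$ of independent standard Gaussians such that
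$$r=Gv/\sqrt M,\qquad\epsilon_{\rm g}(m_k)=|v_k|^2 .$$

If $H$ depends on a parameter, (4) gives $\partial H_j=E_j\partial H$. The log-density of steps $l+1,\dots,K$ therefore has derivative $\lambda_l((E_j\partial H)_j)$. For a function $X$ of the path, with $X_j=E_jX$, it follows that
$$\partial E_lX=E_l\,\partial X+\sum_{j>l}\zeta_jE_l[\Delta X_j\,\partial H].\tag{7}$$
For $l=0$ the sum equals $\mathcal C(X,\partial H)$, where
$$\mathcal C(X,Y)=\sum_j\zeta_jE[\Delta X_j\Delta Y_j],\qquad K^{-1}\mathrm{Var}X\le\mathcal C(X,X)\le\mathrm{Var}X.\tag{8}$$
Let $\partial_U$ denote the derivative with respect to $G$ in the direction $U$. Then
$$\partial_Ur=Uv/\sqrt M,\qquad\partial_UH=-\beta\sqrt M\,\tilde r^\top Uv,\qquad\tilde r=r-\frac{\xi}{\beta M}.\tag{9}$$

Call a random variable *tame* if each of its $L^p$ norms under $\mathbb E$ is bounded in terms of $p$, $\beta$ and $R$.

**Lemma 1.** *Uniformly in the amplitudes, $|v|$, $|r|$ and $\sqrt M K^{-3}|r-\tilde r|$ are tame. Moreover, $E|v|^2\le R':=R(3/2+\beta R)$ on an event $\Omega$ that depends only on $G$ and has probability at least $1-2/M$.*

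*Proof.* Let
$$\Theta=\frac{|v|^2}R+\frac{\beta|r|^2}4+\frac{1}{4KM}\sum_k|z_k|^2 .$$
Run (4) from $H+M\Theta$ and call the results $H_k+\theta_k$. Then $e^{\zeta_k\theta_{k-1}}=E_{k-1}e^{\zeta_k\theta_k}$. Since $\zeta_k\ge1/K$, Jensen's inequality gives $Ee^{M\Theta/K}\le e^{\theta_0/K}$.

Since $\zeta_k\le1$, it also gives
$$H_0+\theta_0\le\ln\mathbf Ee^{H+M\Theta}\le3M/2 .$$
For the last bound, the integrals over the $z_k$ contribute at most $\exp(M/2+|r|^2\sum_k a_k^2)$. We have $\sum_k a_k^2\le\beta M/4$, so the total coefficient of $|r|^2$ is nonpositive and (3) applies.

Finally, $H_0\ge\mathbf EH=-\frac{\beta M}2\int|r|^2d\pi$. Hence
$$Ee^{(M/K)(\Theta-B)}\le1,\qquad B=\frac32+\frac\beta2\int|r|^2d\pi .\tag{10}$$
For fixed $w$, $|r|^2$ is distributed as $|v|^2\chi^2_M/M$, and (3) implies $\int|v|^2d\pi\le R$. By Minkowski's inequality, $\int|r|^2d\pi$ is tame, with mean at most $R$ and variance at most $2R^2/M$. Thus $\Theta$ is tame. The first claim follows because $|\xi|\le4K^3\sqrt{M\Theta}$. For the second, take $\Omega=\{\int|r|^2d\pi\le2R\}$ and note that (10) gives $E\Theta\le B$. ∎

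The same Gaussian bounds make the integrals in (4) finite and smooth in the parameters. All derivatives used below are bounded by polynomial moments covered by Lemma 1, which justifies the integrations by parts.

### D. Concentration of residual overlaps

A second path *branches off at level $j$* if it shares the first $j$ steps and then continues independently. For $j=K$ it is the same path. If $r'$ is its final residual, then $E[r\cdot r']=s_j$. Define
$$d_j^2=\mathbb E(r\cdot r'-s_j)^2 .$$

**Lemma 2.** *For the standard amplitudes, $d_K^2\le CK^{-3}$ and $\sum_{j<K}d_j^2\le C$.*

*Proof.* For $j<K$, put $\Gamma_j=\mathrm{Cov}_j(r)$ and $D_j=E_j|\Delta r_{j+1}|^2$, and let $V=\sum_{j<K}D_j$. We have
$$EV^2\le2\sum_jE[D_j\operatorname{tr}\Gamma_j]\le2E[V|r|^2],$$
so $\mathbb EV^2\le C$.

*Conditional covariances.* Regard $H_j$ as a function of the accumulated field $\sum_{i\le j}a_iz_i$. Its gradient is $r_j$. By (7), its Hessian is
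$$A_j=\sum_{i>j}\zeta_iE_j[\Delta r_i\Delta r_i^\top]\succeq\zeta_{j+1}\Gamma_j .\tag{11}$$
Abbreviate $(a,\zeta,z)=(a_{j+1},\zeta_{j+1},z_{j+1})$. The function $e^{\zeta H_j}$ is a Gaussian convolution. Differentiating its kernel instead gives
$$E_jz=a\zeta r_j,\qquad\mathrm{Cov}_j(z)=I+a^2\zeta A_j,\qquad\mathrm{Cov}_j(r_{j+1},z)=aA_j.\tag{12}$$
Let $p$ be a unit eigenvector of $A_j$ with eigenvalue $\kappa$. The Cauchy–Schwarz inequality and (12) yield
$$\kappa^2\le(a^{-2}+\zeta\kappa)\,\mathrm{Var}_j(p\cdot r_{j+1}).$$
Summing over an eigenbasis gives $\|A_j\|_F^2\le(a^{-2}+\zeta\|A_j\|_F)D_j$. Since $a\zeta\ge K$, (11) implies
$$\|\Gamma_j\|_F\le\sqrt{D_j}/K+D_j\le2D_j+K^{-2}.$$
For paths branching at level $j$,
$$\mathrm{Var}_j(r\cdot r')=2r_j^\top\Gamma_jr_j+\|\Gamma_j\|_F^2\le2\|\Gamma_j\|_F\,E_j|r|^2 .$$
The expectations of these variances sum to at most $4\mathbb E[V|r|^2]+C\le C$.

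*Conditional means.* It remains to control $\mathrm{Var}|r_j|^2$. By (11) and (12), $E_{k-1}[z_k\cdot r]=a_kP_k$, where
$$P_k=\operatorname{tr}A_{k-1}+\zeta_k|r_{k-1}|^2=E_{k-1}\Big[|r|^2-\frac1K\sum_{i=k}^{K-1}|r_i|^2\Big].$$
Therefore
$$0\le\frac{\partial H_0}{\partial a_k}\le a_ks_K,\qquad\frac{\partial^2H_0}{\partial a_k^2}=\mathcal C(z_k\cdot r,z_k\cdot r).\tag{13}$$
Averaging the second derivative over $a_k\in[K^2,2K^2]$ and using (8) gives $\mathbb E\,\mathrm{Var}(z_k\cdot r)\le CK$. Hence $\mathbb E\,\mathrm{Var}P_k\le CK^{-3}$.

For $j\le K-2$ we have $E_j|r_{j+1}|^2=K(E_jP_{j+2}-P_{j+1})$, and for $j=K-1$ this conditional mean is $P_K$. In both cases its expected variance is at most $C/K$. Since $|r_j|^2=E_j|r_{j+1}|^2-D_j$,
$$\sum_{j<K}\mathbb E\,\mathrm{Var}|r_j|^2\le C+2\,\mathbb EV^2\le C .$$
Together with the first part, this bounds $\sum_{j<K} d_j^2$.

Finally, given $w$ and the earlier steps, $z_K\sim\mathcal N(a_Kr,I)$. Thus $a_K|r|^2$ is a conditional mean of $z_K\cdot r$, and $d_K^2\le CK^{-3}$. ∎

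### E. A linear system

For two sequences, define
$$(s\circ u)_l=\lambda_l(s)u_l+\lambda_0\big((s_{j\wedge l}u_j)_j\big)=\lambda_l(s)u_l+s_lu_K-\operatorname{avg}_js_{j\wedge l}u_j .\tag{14}$$
Write $u^{(k)}=(u_{k\wedge l})_l$ and $Tu=u+\beta\,q\circ u$.

**Lemma 3.** *The product $\circ$ is commutative, and $\lambda_l(s\circ u)=\lambda_l(s)\lambda_l(u)$. If $L_0>0$, then $T$ is the inverse of $u\mapsto u-\beta\,s\circ u$, and*
$$Ts^{(k)}=L_kq^{(k)},\qquad\partial q=T^2\partial s .$$

*Proof.* A sequence $u$ is determined by the coordinates $u_0,\lambda_0(u),\dots,\lambda_{K-1}(u)$. From (14),
$$(s\circ u)_0=\lambda_0(s)u_0+s_0\lambda_0(u),\qquad\Delta(s\circ u)_l=\lambda_{l-1}(s)\Delta u_l+\lambda_l(u)\Delta s_l .$$
The second expression, multiplied by $\zeta_l$, equals $\lambda_{l-1}(s)\lambda_{l-1}(u)-\lambda_l(s)\lambda_l(u)$. Summation proves the first two claims.

By (5), $\beta\zeta_l\Delta q_l=1/L_{l-1}-1/L_l$, so $1+\beta\lambda_l(q)=1/L_l$. In the above coordinates the two maps are
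$$u-\beta\,s\circ u:\ \ (L_0u_0-\beta s_0\lambda_0,\ L_l\lambda_l),\qquad Tu:\ \ (u_0/L_0+\beta q_0\lambda_0,\ \lambda_l/L_l).$$
They are inverse because $q_0=s_0/L_0^2$.

We have $\beta\lambda_l(s^{(k)})=(L_k-L_l)_+$ and $\beta\lambda_l(q^{(k)})=(1/L_l-1/L_k)_+$. Substitution gives $Ts^{(k)}=L_kq^{(k)}$. For $k=K$ this says $q-\beta\,s\circ q=s$, and differentiating that equation gives $\partial q=T^2\partial s$. ∎

### F. Proof of Theorem 1

Theorem 1 follows from Lemma 2 and the next bound.

**Lemma 4.** *For any law of the amplitudes, put $\eta=d_K+\operatorname{avg}_jd_j+K^3/\sqrt M$ and $c=1/(2+2\beta R')$. Then $\mathbb P(L_0<c)\le C\eta$, and $\delta_k\le C(d_k+\eta)$ for all $k$.*

*Proof.* **Step 1: the statistics $s_j$ vary slowly with $G$.** Let $U=pt^\top/\sqrt M$ for vectors $p$ and $t$. By (9),
$$\partial_Ur=p\,(t\cdot v)/M,\qquad\partial_UH=-\beta(\tilde r\cdot p)(v\cdot t).$$
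Consider two paths branching at level $j$. The derivative of their joint log-density has mean zero. Its $L^2(E)$ norm is at most four times that of $\partial_UH$. Differentiating $s_j=E[r\cdot r']$ therefore gives
$$|\partial_Us_j|\le|p|\,|t|\;\Xi\;\big(\mathrm{Var}(r\cdot r')^{1/2}+M^{-1}\big),\tag{15}$$
where $\Xi$ is tame and does not depend on $p$ or $t$.

**Step 2: integration by parts.** Let paths 1 and 2 branch at level $k$, and put $u^i_j=v^1\cdot v^i_j$ for $i=1,2$. Define the sequences
$$\gamma^1=u^1-\beta\,s\circ u^1-s-\beta\lambda_k(u^2)s^{(k)},$$
$$\gamma^2=u^2-\beta\,s\circ u^2-\big(1+\beta\lambda_k(u^1)\big)s^{(k)} .$$
Let $\varphi$ be a tame function of $s$, $v^1$ and $v^2$, smooth in $s$ with polynomially bounded derivatives. We claim that, with $U=r^i_l(v^1)^\top/\sqrt M$,
$$|\mathbb E[\varphi\gamma^i_l]|\le\mathbb E|\partial_U\varphi|+C(d_k+d_l+\eta).\tag{16}$$

Apply the Gaussian identity $\mathbb E\operatorname{tr}(G^\top F)=\mathbb E\operatorname{div}F$ to the matrix field $F(G)=E[\varphi U]$. Let $E^h_j$ average over a primed path that branches off path $h$ at level $j$, with the unprimed variables held fixed. Put
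$$W=E^i_l\big[\big(\lambda_l((r'_j)_j)\cdot\tilde r'\big)(v'\cdot v^1)\big],\qquad Y^h_j=E^h_j\big[(\tilde r'\cdot r^i_l)(v'\cdot v^1)\big].$$
Then
$$\mathbb E[\varphi\,r^i_l\cdot r^1]=\mathbb E\,\partial_U\varphi+\mathbb E\big[\varphi\,(u^i_l-\beta W)\big]-\beta\,\mathbb E\big[\varphi\,\big(\lambda_0(Y^i)+\lambda_k(Y^{3-i})\big)\big].\tag{17}$$
The second term on the right comes from differentiating $r^i_l$ by (7) and (9). The third comes from the joint density, which consists of all steps of path $i$ and the steps after $k$ of the other path.

Replace $\tilde r'$ by $r'$, at a cost of $CK^3/\sqrt M$. Every inner product of residuals in (17) is then a conditional mean of the overlap of two paths with a definite branching level $j$. It is therefore within $d_j$ of $s_j$ in $L^2$. Make the following replacements:

- $r^1_l\cdot r^1$ by $s_l$, and $r^2_l\cdot r^1$ by $s_{k\wedge l}$;
- $r'_j\cdot r'$ by $s_j$ in $W$;
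- $r'\cdot r^i_l$ by $s_{j\wedge l}$ in $Y^i_j$;
- $r'\cdot r^i_l$ by $s_{k\wedge l}$ in $Y^{3-i}_j$, for $j\ge k$.

All other factors are tame. Writing each $\lambda_l(u)$ as $u_K-\operatorname{avg}_ju_{j\vee l}$ and applying Cauchy–Schwarz bounds the total cost by $C(d_k+d_l+\eta)$.

After the replacements, $W+\lambda_0(Y^i)$ becomes $(s\circ u^i)_l$, and $\lambda_k(Y^{3-i})$ becomes $s_{k\wedge l}\lambda_k(u^{3-i})$. This proves (16).

**Step 3: $L_0$ is bounded below.** Take $k=K$. By the first part of Lemma 3,
$$\beta\lambda_0(\gamma^1)=L_0\big(1+\beta\lambda_0(u^1)\big)-1 .$$
Use $\varphi=\psi(L_0)$, where $0\le\psi\le1$ is smooth, equals 1 below $c$, and vanishes above $3c/2$. Since $L_0=1-\beta(s_K-\operatorname{avg}_js_j)$, (15) and (16) give
$$\big|\mathbb E\big[\psi(L_0)\big\{1-L_0(1+\beta E\lambda_0(u^1))\big\}\big]\big|\le C\eta .$$
On $\Omega$, the number $E\lambda_0(u^1)=E|v|^2-\operatorname{avg}_jE|v_j|^2$ lies in $[0,R']$. There the braces are at least $1/4$ whenever $\psi(L_0)>0$. The complement of $\Omega$ contributes $O(M^{-1/2})$. Hence $\mathbb P(L_0<c)\le C\eta$.

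**Step 4: solving the equations.** Take any $k$, and suppose $L_0>0$. Since $\lambda_k(s^{(k)})=0$, Lemma 3 gives
$$L_k\big(1+\beta\lambda_k(u^1)\big)=1+\beta\lambda_k(\gamma^1),\qquad u^2=T\gamma^2+\big(1+\beta\lambda_k(\gamma^1)\big)q^{(k)} .$$
The last coordinate of the second identity reads
$$Z:=v^1\cdot v^2-q_k=(1+\beta q_K)\gamma^2_K-\beta\operatorname{avg}_lq_l\gamma^2_l+\beta q_k\big(\gamma^1_K-\operatorname{avg}_l\gamma^1_{l\vee k}\big).\tag{18}$$
Let $0\le\chi\le1$ be smooth, vanish below $c/2$, and equal 1 above $c$. Multiply (18) by $\chi(L_0)Z$. Each resulting term has the form $\varphi\gamma^i_l$, where $\varphi$ is $\chi(L_0)Z$ times one of $1$, $q_l$, $q_k$.

Where $L_0\ge c/2$, we have $0\le q_j\le4s_K/c^2$, so $\varphi$ is tame. By (14) and $\partial q=T^2\partial s$, the derivative $|\partial_U\varphi|$ is at most a tame variable times
$$|\partial_Us_k|+|\partial_Us_l|+|\partial_Us_K|+\operatorname{avg}_j|\partial_Us_j| .$$
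Thus (15) and (16) bound the mean of each term by $C(d_k+d_l+\eta)$. Summing with the weights in (18) gives
$$\mathbb E[\chi(L_0)Z^2]\le C(d_k+\eta).$$
Given the first $k$ steps, the mean of $Z$ is $|v_k|^2-q_k=\epsilon_{\rm g}(m_k)-q_k$. Jensen's inequality completes the proof. ∎

### G. Proofs of Theorems 2 and 3

Let $\mathbf e$ be the first coordinate vector of $\mathbb R^{N+1}$. Then $\mathbf e\cdot v=\sigma$, and $\mathbf n=G\mathbf e$ is the noise vector. Put $\omega=\mathbf n\cdot r/\sqrt M$. Constants may now depend on $\sigma$.

**Lemma 5.** *Let $b$ be a deterministic vector and $X=\omega\,(b\cdot v)$. For all amplitudes, $\mathbb E\,\mathcal C(X,X)\le CM^{-1/2}$, where $C$ also depends on an upper bound for $|b|$.*

*Proof.* The field $U=\mathbf nb^\top$ has divergence $M\,\mathbf e\cdot b$. Gaussian integration by parts gives
$$\mathbb E[\partial_UEX]=\mathbb E\big[EX\,(\mathbf n^\top Gb-M\,\mathbf e\cdot b)\big]=O(\sqrt M).$$
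By (7) and (9),
$$\partial_UEX=E\,\partial_UX-\beta M\,\mathcal C(X,\tilde X),$$
where $\tilde X$ is $X$ with $\tilde r$ in place of $r$. The explicit derivative $\partial_UX=(\mathbf e\cdot b)X+|\mathbf n|^2(b\cdot v)^2/M$ has bounded moments. Hence $\mathbb E\,\mathcal C(X,\tilde X)=O(M^{-1/2})$. Finally,
$$\mathcal C(X,X)\le2\,\mathcal C(X,\tilde X)+\mathcal C(X-\tilde X,X-\tilde X),$$
and the last term has mean at most $CK^6/M\le CM^{-1/2}$. ∎

*Proof of Theorem 2.* Take $b=v(0)$, so that $|b|^2\le R$ and
$$\epsilon_{\rm g}(w)-w^\top\Sigma w=2\,b\cdot v-|b|^2 .\tag{19}$$
We show that the jitter hardly changes the mean of this affine function of $w$.

Let $E^t$ and $\mathcal C^t$ refer to the amplitudes $ta_k$, for $0\le t\le1$. At $t=0$, the law of $w$ is the original posterior. Put $\omega_t=E^t\omega$ and $g_t=E^t[b\cdot v]$.

Lemma 5 applies to $X=\omega\,(b\cdot v)$, and also to $X=\omega$ by using the vector $\mathbf e/\sigma$. With $\theta=\sum_k a_kz_k\cdot r$, we have $\partial_tE^tX=\mathcal C^t(X,\theta)$. By (13),
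$$\int_0^1\mathcal C^t(\theta,\theta)\,dt=\partial_tH_0\big|_{t=1}\le4K^5s_K .$$
For both choices of $X$, Cauchy–Schwarz now gives
$$\mathbb E|E^1X-E^0X|\le CK^{5/2}M^{-1/4}\le CK^{-1/2}.$$
Moreover, $\mathbb E\,\mathrm{Var}^t\omega\le CKM^{-1/2}$ by (8). Thus $E^t[\omega\,(b\cdot v)]$ is within $CK^{-1/2}$ of $\omega_tg_t$ in $L^1$. Since $|g_t|\le C$ on $\Omega$, we obtain
$$\mathbb E\big[|\omega_1(g_1-g_0)|\,;\Omega\big]\le CK^{-1/2}.\tag{20}$$

To bound $\omega_1$ below, put $\varphi=\omega_1-\sigma L_0$ and $U=r_0\mathbf e^\top/\sqrt M$. Integrating by parts with the field $\varphi U$, and using (7) and $\mathbf e\cdot v=\sigma$, gives
$$\mathbb E[\varphi\,\omega_1]=\mathbb E[\varphi\,\sigma L_0]+\mathbb E\,\partial_U\varphi+O(K^3/\sqrt M).$$
Here $\mathbb E|\partial_UL_0|\le CK^{-1/2}$ by (15) and Lemma 2. Also,
$$\partial_U\omega_1=E\,\partial_U\omega-\beta\sigma\,\mathcal C(\omega,\tilde r\cdot r_0).$$
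The first term is $O(1/M)$ in $L^1$, and the second is $O(M^{-1/4})$ by Lemma 5. Therefore $\mathbb E(\omega_1-\sigma L_0)^2\le CK^{-1/2}$.

Together with (20), this gives
$$\mathbb E\big[|g_1-g_0|\,;\,\Omega,\ L_0\ge c\big]\le CK^{-1/4}.$$
By (19),
$$\hat\epsilon-\epsilon_{\rm g}(\langle w\rangle)=q_K-E\,\epsilon_{\rm g}(w)+2(g_1-g_0).$$
Theorem 1 bounds the first difference, and the excluded events have probability $O(K^{-1/2})$. ∎

*Proof of Theorem 3.* Take $K=1$ and $a_1=0$, and let $\Gamma$ be the posterior covariance of $r$. With probability at least $1-e^{-M}$, we have $w^{0\top}\Sigma w^0\le2R_0$. For such $w^0$, Jensen's inequality gives (3) with $R=\sigma^2+6R_0$, so Lemmas 4 and 5 apply conditionally on $w^0$.

Given the data, $w^0$ is itself a posterior draw, and $r(w^0)=\sigma\mathbf n/\sqrt M$. Hence the residual of a posterior draw has bounded moments, and the exceptional $w^0$ contribute negligibly below. Averaging also over $w^0$, we find $\mathbb E\,\mathrm{Var}|r|^2\le2\sigma^4/M$ and
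$$\mathbb E\big[\|\Gamma\|_F^2+\langle r\rangle^\top\Gamma\langle r\rangle\big]=\mathbb E\big[r(w^0)^\top\Gamma\,r(w^0)\big]=\sigma^2\,\mathbb E\,\mathrm{Var}\,\omega\le CM^{-1/2}.$$
Thus $d_0$ and $d_1$ are $O(M^{-1/4})$ on average. Lemma 4 shows that $1-\bar h\ge c$ with probability tending to one, and that $\epsilon_{\rm GCV}$ is consistent.

For the individual leverages $h_\mu=\beta M\Gamma_{\mu\mu}$, we use rotational invariance as in [6]. Replacing $G$ by $OG$, with $O$ orthogonal, preserves its law and changes $\Gamma$ to $O\Gamma O^\top$. For a uniform unit vector $p$, the standard moment bound for quadratic forms gives $\|Mp^\top\Gamma p-\operatorname{tr}\Gamma\|_{L^8}\le C\|\Gamma\|_F$. Consequently,
$$\mathbb E\max_\mu|h_\mu-\bar h|\le CM^{1/8}\,\mathbb E\|\Gamma\|_F\le CM^{-1/8}.$$
Since $1-\bar h\ge c$ with probability tending to one and $|\langle r\rangle|$ is bounded in probability, $\epsilon_{\rm ALO}-\epsilon_{\rm GCV}\to0$. ∎

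## IV. Validation on two models

### A. Synthetic sparse model

The synthetic model of [1] has $\Sigma=I/N$, a fixed ratio $\alpha=M/N$, a fixed $\sigma>0$, and a Bernoulli–Gaussian vector $w^0$. The prior has independent coordinates with law $(1-\rho)\delta_0+\rho\,\mathcal N(0,\sigma_w^2)$. The Gaussian moment generating function shows that (3) and $\epsilon_{\rm g}(0)\le R$ hold with
$$R=\max\{8\alpha\sigma_w^2,\ \sigma^2+2|w^0|^2/N+4\sigma_w^2\}.$$
This is bounded by a constant with probability tending to one.

Theorem 2, applied conditionally on $w^0$, shows that (6) is consistent at every fixed $(\beta,\rho,\sigma_w^2)$, however mismatched. Minimizing (6) over a fixed finite grid therefore selects a posterior mean whose prediction error exceeds the best one on the grid by $o(1)$ in probability. Theorem 3 establishes (2) itself at the true hyper-parameters.

### B. Selecting one variable among many

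The next example shows that some correction to the replica symmetric formula is necessary.

**Proposition 1.** *Let $\Sigma=I$, $w^0=0$, $\sigma=1$ and $N=\lceil e^M\rceil$, and let $\pi$ be uniform on the coordinate vectors. For every sufficiently large fixed $\beta$ and all large $M$, with probability at least $0.9$,*
$$\epsilon_{\rm GCV}\le1.2\qquad\text{and}\qquad\epsilon_{\rm g}(\langle w\rangle)\ge1.9 .$$

Here (3) holds with $R=2$, so (6) is consistent.

*Proof.* Condition on a response vector with $|y|^2\le1.1M$. The values of RSS at the $N$ candidates are independent, with distribution function $F(u)=\mathbb P(|y-g|^2\le2u)$, where $g\sim\mathcal N(0,I_M)$.

Bounding the Gaussian density by its maximum gives $F(u)\le(2eu/M)^{M/2}$. Shifting $g$ by $y$ gives $F(0.55M)\ge e^{-0.55M}/3$ for large $M$. Hence the minimum $u_*$ lies in $[e^{-4}M/2,\,0.55M]$ with probability tending to one.

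Rescaling the ball of integration shows that, for $u\ge e^{-4}M/2$,
$$\frac{F'(u)}{F(u)}\le\frac M{2u}+\frac{|y|}{\sqrt{2u}}\le\kappa,$$
where $\kappa$ is an absolute constant. Given such a $u_*$, the gaps $t_i$ between the other values and $u_*$ therefore have intensity at most $J\kappa e^{\kappa t}$. Here $J=(N-1)F(u_*)/(1-F(u_*))$ has mean one.

A gap below $\beta^{-1/2}$ thus has probability $O(\beta^{-1/2})+o(1)$. The larger gaps contribute $O(e^{-\sqrt\beta})$ in mean to $\sum_i(1+t_i)e^{-\beta t_i}$. For large $\beta$, this sum is at most $\beta^{-2}$ with probability at least $0.95$.

On these events, the best candidate has posterior weight at least $1-\beta^{-2}$. Its residual $r_*$ satisfies $|r_*|^2\le1.1$ and $\langle|r-r_*|^2\rangle\le5\beta^{-2}$. Therefore $\bar h\le5/\beta$ and $|\langle r\rangle|\le\sqrt{1.1}+\sqrt5/\beta$, whereas $\epsilon_{\rm g}(\langle w\rangle)\ge1+(1-\beta^{-2})^2$. ∎

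## V. Summary and discussion

For Gaussian data and priors satisfying (3), prediction errors can be read from the posterior of the full data whether or not replica symmetry holds. Formula (5) does this for jittered fits without knowledge of the input covariance. Formula (6) does it for the exact posterior mean when the covariance is known and the noise is positive. The original formula (2) is consistent when the prior and the noise level are correct.

Two kinds of limitation remain. First, the results are statistical. They concern the exact posterior at fixed $\beta$, not the mean field approximation used in [1]. They give no efficient way to compute the $s_k$, and the exponents are too small to be informative at practical sample sizes. Second, the proofs use Gaussianity, and (6) uses $\Sigma$ through two quadratic forms. Whether a closed formula for the unjittered posterior mean can avoid $\Sigma$ for every prior is left open.
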